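\documentclass[final]{siamltex}
\usepackage{amsmath}
\begin{document}

\title{Minimum Rank, Inertia, and the Limit of the Finsler--Calabi Theorem for Systems of Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two real quadratic forms in at least three variables with no common nonzero root have a positive definite linear combination. For $m$ forms, it is known that some combination has fewer than $m$ nonpositive eigenvalues. We prove that this bound is asymptotically sharp: there are explicit systems with only the zero solution in which every nonzero combination has at least $m-\sqrt{8m}$ negative eigenvalues. This gives the asymptotic form of Yuan's lemma for $m$ matrices, and shows that the index condition of Agrachev and Sarychev cannot be weakened by any constant factor. The result is the rank-one case of a relation between minimum rank and inertia. Consider $m$ homogeneous linear equations over the positive semidefinite cone, such that every combination of the coefficient matrices has at least $k$ nonpositive eigenvalues. We show that the largest possible minimum rank of a nonzero solution is $\sqrt{2m+k^2}-k$, up to an additive constant and a factor between $4/5$ and $1$. The factor tends to $1$ as $k/\sqrt m$ tends to zero or to infinity.
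\end{abstract}

\section{Introduction}
We write $S^n$ for the space of real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\textrm{tr}(XY)$. The symbols $\succeq 0$ and $\succ 0$ stand for positive semidefiniteness and positive definiteness. Vectors carry the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues are counted with multiplicity. For $A_1,\dots,A_m\in S^n$ and $\mu\in R^m$, put
$$A(\mu)=\sum_{i=1}^m\mu_iA_i,\qquad {\cal A}(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)^T .$$

Consider the system of quadratic equations
\begin{equation}\label{quad}
x^TA_ix=0,\quad i=1,\dots,m,
\end{equation}
and the associated rank minimization problem
\begin{equation}\label{rank}
r^*=\min\{\textrm{rank}(X):~{\cal A}(X)=0,~X\succeq 0,~X\ne 0\},
\end{equation}
where $r^*=\infty$ if there is no feasible point. The system (\ref{quad}) has only the zero solution exactly when $r^*\ge2$. For $m=2$ and $n\ge3$, Finsler \cite{F37} and Calabi \cite{C64} proved that this happens if and only if some $A(\mu)$ is positive definite. Problem 13 of Hiriart-Urruty \cite{HU07} asks what takes the place of this theorem for larger $m$. Zhao \cite{Z10} approached the question through (\ref{rank}) and obtained a semidefinite certificate for $r^*\ge2$; see also \cite{ZF12}. That certificate turns out to require a positive definite combination as well (Remark 4.4).

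When no combination is definite, one can ask how close to definite some combination must be. We measure this by
\begin{align*}
\iota&=\min_{\mu\ne0}\ \#\{\textrm{nonpositive eigenvalues of }A(\mu)\},\\
\nu&=\min_{\mu\ne0}\ \#\{\textrm{negative eigenvalues of }A(\mu)\},
\end{align*}
so that $\nu\le\iota$. If (\ref{quad}) has only the zero solution, then $\iota\le m-1$ \cite[Corollary 3]{AL12}. Bounds of this kind are basic in optimization and control. The condition $\nu\ge m$ is the hypothesis of the second-order open mapping theorem of Agrachev and Sarychev \cite{AS96}, \cite[Chapter 20]{AS04}. The same count appears in Arutyunov's second-order necessary conditions \cite{A00}. For inequalities, Yuan's lemma \cite{Y90} says that two forms with a nonnegative maximum have a positive semidefinite convex combination. Chen and Yuan \cite{CY99} showed that three such forms have a convex combination with at most one negative eigenvalue. Further results for pencils of dimension two or three are in \cite{BD24,H17,SX23}.

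How large can the index actually be? The Hopf maps $(u,v)\mapsto(|u|^2-|v|^2,\,2uv)$ over the real, complex, quaternion and octonion numbers have $\iota=m-1$ for $m=2,3,5,9$. Direct sums of the last one give $\iota=8m/9$. These are the best earlier examples for large $m$ that we know of. Since the list of real division algebras stops at dimension eight, they leave open whether the general bound can be lowered by a constant factor.

We show that it cannot. For $m\ge3$ and $n\ge5m$, we construct systems with only the zero solution for which
\begin{equation}\label{main1}
\nu\ \ge\ m-\sqrt{8m}-\frac{4m^2}{n}.
\end{equation}
The last term can be omitted for large $n$. When $m=d(d+1)/2$, the basic example is the single equation between symmetric matrices
\begin{equation}\label{example}
\sum_{j=1}^{d-1}x_jx_j^T+\sum_{l=1}^{d(d-1)/2}z_lz_l^T
=\frac{2}{d(d-1)+1}\Big(\sum_{j=1}^{d-1}j\|x_j\|^2\Big)I ,\qquad x_j,z_l\in R^d .
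\end{equation}
It has only the zero solution, and it satisfies $\nu\ge m-d$.

The construction works for every rank. For $k\ge1$, let $R(m,k)$ be the largest value of $r^*$ over all systems of $m$ matrices, of any order, with $\iota\ge k$. The rank bounds of Bohnenblust (see \cite{FL76}), Barvinok \cite{B95} and Pataki \cite{P98} correspond to $k=1$, where the answer is $\sqrt{2m}+O(1)$. Our main theorem states that, for all $m$ and $k$,
\begin{equation}\label{main2}
\frac{2m}{\sqrt{2m}+2k}-\frac32\ <\ R(m,k)\ <\ \frac{2m}{\sqrt{2m+k^2}+k}+1 .
\end{equation}
The two fractions differ by a factor of at most $5/4$, and their ratio tends to $1$ as $k/\sqrt m\to0$ or $\infty$. For $k$ below about $m^{1/4}$ or above about $m^{3/4}$, we determine $R(m,k)$ to within one. The upper bound adapts a dimension count of Boumal, Voroninski and Bandeira \cite[Theorem 3.4]{BVB20}. The main contribution is the lower bound.

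Section 2 proves the upper bound. Section 3 gives the construction and proves (\ref{main2}). Section 4 proves (\ref{main1}) and derives the consequences for Yuan's lemma and second-order conditions. The last section states what remains open.

\section{An upper bound for the minimum rank}
We begin with the standard alternative for (\ref{rank}).

\textbf{Lemma 2.1.} \emph{$r^*=\infty$ if and only if $\iota=0$.}

\emph{Proof.} The equality $r^*=\infty$ means that the compact convex set $\{{\cal A}(X):X\succeq0,~\textrm{tr}(X)=1\}$ misses the origin. By separation, this holds if and only if there is a $\mu$ such that $\langle A(\mu),X\rangle>0$ for all these $X$. The latter means $A(\mu)\succ0$. $\endproof$

The next result limits the rank and the inertia together. A similar count is made in \cite[Theorem 3.4]{BVB20} at second-order critical points of a factorized semidefinite program with a smooth feasible set. By minimizing the residual instead, we avoid any regularity assumption.

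\textbf{Theorem 2.2.} \emph{Let $p$ be an integer with $1\le p<r^*<\infty$. Then}
\begin{equation}\label{upper}
p\,\iota+\frac{p(p+1)}2\le m .
\end{equation}

\emph{Proof.} Minimize $\|{\cal A}(X)\|^2$ over the compact set
$$\{X\succeq0:~\textrm{tr}(X)=1,~\textrm{rank}(X)\le p\},$$
and let $X=VV^T$, with $V\in R^{n\times p}$, be a minimizer of least rank. Put
$$\mu={\cal A}(X),\qquad \theta=\|\mu\|^2,\qquad G=A(\mu)-\theta I .$$
Since $p<r^*$, we have $\theta>0$. The function $f(U)=\|{\cal A}(UU^T)\|^2-\theta\|U\|_F^4$ is nonnegative on $R^{n\times p}$ and vanishes at $V$. For $W\in R^{n\times p}$, write $\Delta=VW^T+WV^T$. Then
$$f(V+tW)=2t\langle G,\Delta\rangle+t^2\Big(2\langle G,WW^T\rangle+\|{\cal A}(\Delta)\|^2-\theta(\textrm{tr}\,\Delta)^2\Big)+O(t^3).$$
The linear term vanishes for all $W$, so $GV=0$. Define the linear map
$${\cal B}(W)={\cal A}(\Delta)-(\textrm{tr}\,\Delta)\mu .$$
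We have $\mu^T{\cal B}(W)=\langle G,\Delta\rangle=0$, so ${\cal B}$ has rank at most $m-1$. The quadratic term gives
\begin{equation}\label{second}
{\cal B}(W)=0\ \Longrightarrow\ \textrm{tr}(W^TGW)\ge0 .
\end{equation}

Let $E$ be the span of the eigenvectors of $A(\mu)$ with nonpositive eigenvalues. By Lemma 2.1, $\dim E\ge\iota\ge1$. The matrix $G$ is negative definite on $E$. If $Vz=0$ for some $z\ne0$, then $W=yz^T$ with $0\ne y\in E$ has $\Delta=0$ and violates (\ref{second}). Hence $V$ has rank $p$.

Consider the pairs $(H,Y)$, where $H\in S^p$ and $Y\in R^{n\times p}$ has all its columns in $E$. They form a space of dimension at least $p(p+1)/2+p\iota$. Suppose that ${\cal B}(VH+Y)=0$. By (\ref{second}) and $GV=0$, we get $\textrm{tr}(Y^TGY)\ge0$, so $Y=0$. Put $H'=H-\textrm{tr}(VHV^T)I$. Then
$$\textrm{tr}(VH'V^T)=0,\qquad {\cal A}(VH'V^T)=\tfrac12{\cal B}(VH)=0 .$$
If $H'\ne0$, there is a real $t$ for which $I+tH'$ is positive semidefinite and singular. Then $V(I+tH')V^T$ is a minimizer of smaller rank, which is impossible. So $H$ is a multiple of $I$.

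Thus the map $(H,Y)\mapsto{\cal B}(VH+Y)$ has a kernel of dimension at most one and rank at most $m-1$. This proves (\ref{upper}). $\endproof$

Taking $p=1$, and using Lemma 2.1 when $r^*=\infty$, we recover the known bound quoted in section 1.

\textbf{Corollary 2.3.} \emph{If (\ref{quad}) has only the zero solution, then $\iota\le m-1$.}

\section{Sharpness of the bound (\ref{upper})}
To force $r^*>p$, we need a combination that is positive definite on each prescribed subspace of dimension $p$. To force a large index, we need every combination to have many negative eigenvalues. It is convenient to meet both demands with an affine family first.

Let $\Phi(\lambda)=\Phi_0+\sum_{i=1}^N\lambda_i\Phi_i$, $\lambda\in R^N$, be an affine family of symmetric matrices. We say that it has \emph{type $(p,k)$} if the following two conditions hold.

(a) There is a bounded set $\Lambda\subset R^N$ such that, for every subspace $L$ of dimension at most $p$, some $\Phi(\lambda)$ with $\lambda\in\Lambda$ is positive definite on $L$.

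(b) For every $\lambda\in R^N$, the matrix $\Phi(\lambda)$ has at least $k$ negative eigenvalues.

We take the parameter to be a symmetric matrix $M$ and use its shifts $M-I,M-2I,\dots$ as diagonal blocks. For $M\succeq0$, the total number of nonnegative eigenvalues of these shifts is at most $\textrm{tr}(M)$. So one linear constraint controls the inertia, and the eigenvectors of $M$ remain free to follow $L$.

For integers $1\le p<d$, define
$$b=\Big\lfloor\frac{d-1}{p}\Big\rfloor,\qquad \tau=\frac{p\,b(b+1)}2,\qquad \kappa=\kappa(d,p)=\sum_{j=1}^b(d-pj)=bd-\tau .$$
With $h=d-pb\in\{1,\dots,p\}$, we have $2p\kappa=(d-h)(d+h-p)=d(d-p)+h(p-h)$. Therefore
\begin{equation}\label{kappa}
\kappa(d,p)\ge\max\Big\{d-p,\ \frac{d(d-p)}{2p}\Big\}.
\end{equation}

\textbf{Theorem 3.1.} \emph{Let $M$ range over the affine space $\{M\in S^d:\textrm{tr}(M)=\tau+\frac12\}$, of dimension $d(d+1)/2-1$. Then the family
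\begin{equation}\label{ladder}
\Phi(M)=\textrm{diag}\big(M-I,\ M-2I,\ \dots,\ M-bI,\ \underbrace{M,\dots,M}_{\kappa\ \textrm{copies}}\big)
\end{equation}
has type $(p,\kappa)$.}

\emph{Proof.} We first check (b). If $M$ has a negative eigenvalue, the last $\kappa$ blocks supply $\kappa$ negative eigenvalues. Otherwise, let $\sigma_1,\dots,\sigma_d\ge0$ be the eigenvalues of $M$. The first $b$ blocks have the $bd$ eigenvalues $\sigma_i-j$, for $1\le i\le d$ and $1\le j\le b$. The number of nonnegative ones is at most
$$\sum_{i=1}^d\lfloor\sigma_i\rfloor\le\lfloor\textrm{tr}(M)\rfloor=\tau .$$
So at least $bd-\tau=\kappa$ of them are negative.

We now check (a). Write vectors as $w=(x_1,\dots,x_b,z_1,\dots,z_\kappa)$, with all components in $R^d$. Let $L$ be a subspace of dimension at most $p$, and let $L_j\subseteq R^d$ be its image under $w\mapsto x_j$. Each $L_j$ has dimension at most $p$, and $pb<d$. Starting from $j=b$, we can therefore choose subspaces
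$$V_b\subset V_{b-1}\subset\dots\subset V_1\subset R^d,\qquad L_j\subseteq V_j,\qquad \dim V_j=p(b-j+1).$$
Let $P_j$ be the orthogonal projector onto $V_j$, and set
$$M=P_1+\dots+P_b+\frac1{2d}I .$$
Then $M\succ0$ and $\textrm{tr}(M)=\tau+\frac12$. In particular, these matrices lie in a bounded set. If $w\in L$, then $x_j\in V_i$ for every $i\le j$. Hence
$$x_j^T(M-jI)x_j\ge\frac{\|x_j\|^2}{2d},\qquad z_l^TMz_l\ge\frac{\|z_l\|^2}{2d}.$$
Summing gives $w^T\Phi(M)w\ge\|w\|^2/(2d)$ for all $w\in L$. $\endproof$

Next we turn an affine family into a homogeneous system, without losing any negative eigenvalues.

\textbf{Lemma 3.2.} \emph{Suppose there is a family of type $(p,k)$ and order $n_0$ with $N$ parameters, where $k,N\ge1$. Then, for all $m\ge N+1$ and $n\ge n_0+m+2k$, there are $A_1,\dots,A_m\in S^n$ with $\nu\ge k$ such that
\begin{equation}\label{maxpos}
\max_{1\le i\le m}\langle A_i,X\rangle>0\quad\textrm{whenever } X\succeq0\textrm{ and }1\le\textrm{rank}(X)\le p .
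\end{equation}
In particular, $p<r^*<\infty$.}

\emph{Proof.} After adding parameters on which $\Phi$ does not depend, we may assume that $N=m-1$. Let $T(\lambda)$ be the $(N+k-1)\times k$ matrix of multiplication by $\lambda_1+\lambda_2t+\dots+\lambda_Nt^{N-1}$ on the polynomials of degree less than $k$. Append zero rows until it has $n-n_0-k$ rows. For $\lambda\ne0$ it has rank $k$, so
$$H(\lambda)=\begin{pmatrix}0&T(\lambda)\\T(\lambda)^T&0\end{pmatrix}\in S^{n-n_0}$$
has $k$ negative eigenvalues. Choose $\varepsilon>0$ such that $I+\varepsilon H(\lambda)\succ0$ for all $\lambda\in\Lambda$. Define the linear family
$$\Psi(\lambda_0,\lambda)=\textrm{diag}\Big(\lambda_0\Phi_0+\sum_{i=1}^N\lambda_i\Phi_i,\ \ \lambda_0I+\varepsilon H(\lambda)\Big).$$
If $\lambda_0>0$, the first block has at least $k$ negative eigenvalues by (b). If $\lambda_0\le0$ and $(\lambda_0,\lambda)\ne0$, the second block does.

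Let $v_1,\dots,v_m$ be the vertices of a full-dimensional simplex in $R^N$ containing $\Lambda$, and put $A_i=\Psi(1,v_i)$. The vectors $(1,v_i)$ form a basis of $R^m$, so $\nu\ge k$. Let $X$ be as in (\ref{maxpos}). Apply (a) to the projection of the range of $X$ onto the first $n_0$ coordinates. This gives a $\lambda\in\Lambda$ for which $\Psi(1,\lambda)$ is positive definite on the range of $X$, so that $\langle\Psi(1,\lambda),X\rangle>0$. Since $\Psi(1,\lambda)$ is a convex combination of the $A_i$, we obtain (\ref{maxpos}). Finally, $r^*<\infty$ by Lemma 2.1. $\endproof$

From now on, $d(m)$ denotes the largest integer $d$ with $d(d+1)/2\le m$. For $d=d(m)$,
\begin{equation}\label{dm}
m\le\frac{d(d+3)}2,\qquad d<\sqrt{2m}<d+\frac32 .
\end{equation}
We can now prove the main result.

\textbf{Theorem 3.3.} \emph{Let $m,k\ge1$, $d=d(m)$ and $\rho=\sqrt{2m+k^2}-k$. Then
\begin{equation}\label{law}
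\frac{d^2}{d+2k}<R(m,k)<\rho+1,
\end{equation}
and (\ref{main2}) holds. Moreover:}

(i) \emph{$R(m,k)>c\rho-\frac32$, where $c=\dfrac{\sqrt{2m+k^2}+k}{\sqrt{2m}+2k}$. We have $\frac45\le c\le1$, and $c\to1$ as $k/\sqrt m\to0$ or $\infty$.}

(ii) \emph{If $k(k+1)\le2d$, then $R(m,k)$ equals $d-k+1$ or $d-k+2$.}

(iii) \emph{If $k\ge4m^{3/4}$, then $|R(m,k)-m/k|<1$.}

\emph{Proof.} Take a system with $\iota\ge k$, and let $p=r^*-1$. By Theorem 2.2, or trivially if $p=0$, we have $pk+p^2/2<m$. Thus $p<\rho$, which is the upper bound.

For the lower bound, let $p=\lfloor d^2/(d+2k)\rfloor$. The case $p=0$ is trivial. Otherwise $1\le p<d$ and $d(d-p)\ge2pk$, so $\kappa(d,p)\ge k$ by (\ref{kappa}). Theorem 3.1 and Lemma 3.2 give $R(m,k)\ge p+1$. This proves (\ref{law}).

Put $s=\sqrt{2m}$. On $t\ge0$, the function $t^2/(t+2k)$ has derivative between $0$ and $1$. By (\ref{dm}),
$$\frac{d^2}{d+2k}\ge\frac{s^2}{s+2k}-\frac32=c\rho-\frac32 ,$$
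where we used $\rho=s^2/(\sqrt{s^2+k^2}+k)$. This gives (\ref{main2}). The inequality $c\ge4/5$ is equivalent to $4s+3k\le5\sqrt{s^2+k^2}$, which is a case of the Cauchy--Schwarz inequality. The other claims in (i) are immediate.

In (ii) we have $k\le d$. If $k<d$, then $\kappa(d,d-k)\ge k$, and so $R(m,k)\ge d-k+1$. The same bound is trivial if $k=d$. If $R(m,k)>d-k+2$, then Theorem 2.2 with $p=d-k+2$ would give
$$m\ge\binom{p+k+1}2-\binom{k+1}2\ge\binom{d+3}2-d>\binom{d+2}2 ,$$
contrary to the definition of $d$.

In (iii), the inequality $\rho<m/k$ gives $R(m,k)<m/k+1$. The hypothesis implies $k\ge2d^{3/2}$, so (\ref{dm}) yields
$$\frac mk-\frac{d^2}{d+2k}\le\frac{3d}{2k}+\frac{d^3}{2k(d+2k)}\le\frac34+\frac1{16}<1 .$$
With (\ref{law}), this completes the proof. $\endproof$

Thus, while $k$ is small, each unit of the index lowers the Barvinok--Pataki rank by one. Once $k$ is large, the worst-case rank is about $m/k$.

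\textbf{Remark 3.4.} The lower bounds also apply to the inhomogeneous problem $\min\{\textrm{rank}(X):{\cal A}(X)=g,~X\succeq0\}$. In Lemma 3.2 every nonzero combination is indefinite, so the convex cone $\{{\cal A}(X):X\succeq0\}$ is all of $R^m$. The problem is therefore feasible for $g=(-1,\dots,-1)^T$. By (\ref{maxpos}), its optimal value exceeds $p$.

\section{Application to systems of quadratic equations}
We now take $p=1$. The family (\ref{ladder}) then has $b=d-1$ and $\tau=\kappa=d(d-1)/2$. Writing $N_d=(d-1)(d+2)/2$, we see that it has
\begin{equation}\label{data}
N_d\textrm{ parameters},\qquad\textrm{order }dN_d,\qquad\textrm{type }\big(1,\,N_d-(d-1)\big).
\end{equation}

This explains the example (\ref{example}). Pairing the difference of its two sides with a matrix $M$ of trace $\tau+\frac12$ gives the form $w^T\Phi(M)w$. By (a), the equation has no nonzero solution. A nonzero $M\succeq0$ can be scaled to have this trace, so its combination has at least $\kappa$ negative eigenvalues. For any other nonzero $M$, the variables $z_l$ supply that many.

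For general $m$ and $n$ we use direct sums. If $\Phi$ and $\Phi'$ have types $(1,k)$ and $(1,k')$, then $\textrm{diag}(\Phi(\lambda),\Phi'(\lambda'))$ has type $(1,k+k')$. Indeed, negative eigenvalues add, and $\lambda$ and $\lambda'$ can be chosen separately for the two components of a vector.

\textbf{Theorem 4.1.} \emph{Let $m\ge3$ and $n\ge5m$. There are $A_1,\dots,A_m\in S^n$ such that $\max_i x^TA_ix>0$ for every $x\ne0$, and
$$\nu\ \ge\ m-\sqrt{8m}-\frac{4m^2}n .$$
If $n\ge(\sqrt{2m}+5)m$, they can be chosen with $\nu\ge m-\sqrt{8m}$.}

\emph{Proof.} Let $e=\lfloor n/m\rfloor-3\ge2$. Write $m-1=tN_e+N'$ with integers $t\ge0$ and $0\le N'<N_e$, and put $d'=d(N'+1)$. Then $d'<e$ and $d'<\sqrt{2m}$.

Take the direct sum of $t$ copies of the family (\ref{data}) with $d=e$ and, if $d'\ge2$, one copy with $d=d'$. The sum is nonempty because $m\ge3$. It has at most $m-1$ parameters and order $n_0\le em$. By (\ref{dm}) applied to $N'+1$, it has type $(1,k)$ with
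$$k=t\big(N_e-(e-1)\big)+\frac{d'(d'-1)}2\ \ge\ m-t(e-1)-2d' .$$
Here $2d'<\sqrt{8m}$, and
$$t(e-1)\le\frac{m(e-1)}{N_e}=\frac{2m}{e+2}\le\frac{4m^2}n .$$
Since $k\le m$, we have $n_0+m+2k\le(e+3)m\le n$, so Lemma 3.2 applies. If $n\ge(\sqrt{2m}+5)m$, then $e>d(m)$ and hence $t=0$. $\endproof$

Together with Corollary 2.3, this shows that the largest possible value of $\iota$, or of $\nu$, for a system with only the zero solution is $(1-o(1))m$ whenever $m\to\infty$ and $n/m\to\infty$.

The quadratic map $x\mapsto(x^TA_ix)_{i=1}^m$ of Theorem 4.1 misses the whole open negative orthant, so it is not open at the origin. The hypothesis $\nu\ge m$ of the Agrachev--Sarychev theorem therefore cannot be replaced by $\nu\ge m-\sqrt{8m}$. We also obtain the asymptotic form of Yuan's lemma.

\textbf{Corollary 4.2.} \emph{Let $y(m)$ be the least integer with the following property: whenever $A_1,\dots,A_m$, of any order, satisfy $\max_ix^TA_ix\ge0$ for all $x$, some convex combination of them has at most $y(m)$ negative eigenvalues. Then}
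$$m-\sqrt{8m}\le y(m)\le m-1 .$$

\emph{Proof.} The lower bound is trivial for $m\le2$, and follows from Theorem 4.1 otherwise. The upper bound is known (see \cite{A00}), and we include a short derivation. For $\varepsilon>0$, the forms
$$x^T(A_i+\varepsilon I)x+\|u_i\|^2,\qquad u_i\in R^m,\quad i=1,\dots,m,$$
have no common nonzero root. By Corollary 2.3, some combination has at most $m-1$ nonpositive eigenvalues. The terms $\|u_i\|^2$ force all its coefficients to be positive, so we may scale them to sum to one. Let $\varepsilon\to0$ along a sequence on which the coefficients converge. The limiting combination of the $A_i$ has at most $m-1$ negative eigenvalues. $\endproof$

\textbf{Corollary 4.3.} \emph{For every $m\ge3$, there is a program with a linear objective and $m$ quadratic inequality constraints that has a strict global minimizer with the following properties. The Mangasarian--Fromovitz constraint qualification holds there. For every Lagrange multiplier, the Hessian of the Lagrangian has at least $m-\sqrt{8m}$ negative eigenvalues on the critical subspace.}

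\emph{Proof.} Take the matrices of Theorem 4.1 with $n$ large, and minimize $t$ subject to $x^TA_ix\le t$, $i=1,\dots,m$. The origin is the unique minimizer. All constraint gradients there equal $(0,-1)$, so the constraint qualification holds. The multipliers form the unit simplex, and the critical subspace is $\{t=0\}$. On this subspace the Hessian is $2A(\mu)$. $\endproof$

\textbf{Remark 4.4.} The certificate in \cite[Theorem 4.3]{Z10} is a dual feasible point, of value greater than $1+1/\eta$, for the following semidefinite program with parameters $\eta,\varepsilon>0$. One minimizes $\textrm{tr}(Y)+\textrm{tr}(Z)/\eta$ subject to
$$\begin{pmatrix}Y&X\\X&Z+\varepsilon I\end{pmatrix}\succeq0,\quad\begin{pmatrix}I&X\\X&Z\end{pmatrix}\succeq0,\quad{\cal A}(X)=0,\quad1\le\textrm{tr}(X)\le\sqrt n,\quad X\succeq0 .$$
It is shown there that a positive definite combination yields such a certificate, and it is conjectured that the certificate is a milder condition. In fact the two conditions are equivalent. If no combination is positive definite, Lemma 2.1 gives an $X\succeq0$ with ${\cal A}(X)=0$ and $\textrm{tr}(X)=1$. Since $X\succeq X^2$, the choice $Y=Z=X$ is feasible and has value $1+1/\eta$. By weak duality, no certificate exists.

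\section{Conclusions}
The conclusion of the Finsler--Calabi theorem weakens at the fastest rate that the known upper bound allows: asymptotically, each additional equation costs one negative eigenvalue. The same holds for Yuan's lemma and for second-order conditions with a single multiplier. More generally, the family (\ref{ladder}) shows that the inequality (\ref{upper}) gives the worst-case minimum rank up to a factor of $5/4$ and an additive constant, for every number of equations and every index.

Two questions are not settled here. The first is the true order of $m-y(m)$, which we have only bounded above by $\sqrt{8m}$. The second is the leading constant of $R(m,k)$ when $k$ is proportional to $\sqrt m$.

\end{document}
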